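# Learning Workflow Petri Nets by Counting Modulo k+1

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a workflow means constructing a Petri net for it by asking a teacher which sequences of tasks can be executed. Esparza, Leucker and Schlund proved that a $k$-bounded reversible net with $n$ transitions and enabling degree $d$ can be learned with $\mathcal{O}(d(k+1)^{2n})$ queries in single exponential time. We give a short, self-contained proof. It rests on one observation: a reachable marking is determined by how often each transition has fired, modulo $k+1$. The proof needs no rank argument and no synthesis theorem. It also lowers the number of queries to $2dk(k+1)^n$ and yields a $k$-bounded net, although the learner is not told $k$.

## 1. Introduction

Business processes are commonly modelled by workflow nets [1]. Event logs often contain too little information to determine such a model. For this reason Esparza, Leucker and Schlund [6] proposed to let a *Learner* build it by questioning a *Teacher*. Their main result [6, Theorem 3.3] concerns a $k$-bounded reversible net with $n$ transitions, at most $d$ of which are enabled at any reachable marking. It says that their algorithm WNL finds a bounded net with the same language, using $\mathcal{O}(d(k+1)^{2n})$ queries and time polynomial in $k$ and $d$ and single exponential in $n$.

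Their proof, the only one we know of, has three parts:

(a) a rank argument on the incidence matrix shows that there are at most $(k+1)^n$ reachable markings;

(b) the reachability graph is built by comparing each new firing sequence with all stored ones, at one query per comparison; and

(c) the graph is turned into a net by the synthesis algorithm of [2, 4], which relies on the theory of regions and on polynomial-time linear programming.

We replace (a) by a congruence: firing sequences whose transition counts agree modulo $k+1$ reach the same marking. The Learner can check this condition herself, so the pairwise queries of (b) disappear too. In place of (c), she simply keeps every small place that is consistent with the sequences she has seen, and the same congruence shows that the resulting net is correct. Reversibility is needed only to recognize when a guess for $k$ has worked. The same lemmas also give the theorem for WNL itself.

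Several ingredients are borrowed. The learning model, the search through firing sequences, the count of possible places and the test in Lemma 3.3 come from [6]. The marking equation has been read modulo an integer to prove non-reachability [5], and modulo $2$ and $k+1$ in net synthesis [8, 9]. Keeping all places compatible with given behaviour is a basic idea of region theory [3] and of process discovery by enumeration of places [7], and it resembles Valiant's elimination algorithm [10]. Our contribution is to use residue classes as the Learner's states, so that one congruence justifies both the search and the construction of the net.

**Outline** Section 2 fixes notation. Section 3 presents the algorithm, proves the theorem, and then treats some variants, among them WNL. Section 4 concludes.

## 2. Preliminaries

Throughout, $T$ is a set of $n\ge 1$ transitions, and $|w|_t$ is the number of occurrences of $t$ in the word $w\in T^*$.

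### 2.1. Petri Nets

A *place* $p$ is given by $2n+1$ natural numbers: its initial number of tokens $p_0$ and, for each $t\in T$, the *weights* $p^-_t$ and $p^+_t$, which are the numbers of tokens that $t$ removes and adds. Its token count after a word $w$ is

$$p(w)=p_0+\sum_{t\in T}|w|_t\,(p^+_t-p^-_t). \tag{1}$$

The place *allows* $w$ if $p(u)\ge p^-_t$ for every prefix $ut$ of $w$. In that case $p(w)\geq 0$.

A *net* $M$ is a finite set of places (duplicating a place has no effect on behaviour). Its *language* $\mathcal{L}(M)$ consists of the words allowed by all its places. The *reachable markings* are the vectors $M(w)=(p(w))_{p\in M}$ with $w\in\mathcal{L}(M)$. A transition $t$ is *enabled* after such a $w$ if $wt\in\mathcal{L}(M)$. Both this property and the vector $M(wt)$ depend only on $M(w)$ and $t$.

A net is *$k$-bounded* if no reachable marking has an entry above $k$; we take $k\ge1$. It is *reversible* if the initial marking can be reached from every reachable marking. Its *enabling degree* is the largest number of transitions enabled at a reachable marking.

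We may assume that all weights of a $k$-bounded net are at most $k+1$. Indeed, lower every larger weight to $k+1$. A marking with entries at most $k$ enables the same transitions as before. A transition that ever fires has all its weights at most $k$, and so is unaltered. Hence the language and the reachable markings stay the same.

### 2.2. Workflow Nets and Runs

Let $N$ be a reversible net with a distinguished reachable marking $m_f$. A *run* is a word $w\in\mathcal{L}(N)$ with $N(w)=m_f$. A *completion* of $w$ is a word $c$ such that $wc$ is a run. By reversibility, every $w\in\mathcal{L}(N)$ has one.

In the application of [6], $N$ is a sound workflow net together with its reset transition, and $m_f$ is the marking with a single token on the output place. For an arbitrary reversible net one can take $m_f$ to be the initial marking.

## 3. A Learning Algorithm for Bounded Reversible Nets

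Fix a $k$-bounded reversible net $N$ with enabling degree $d$. The setting is that of [6]. The Learner knows only $T$. A *query* is a word $w$. The Teacher answers "no" if $w\notin\mathcal{L}(N)$, and otherwise supplies a completion of $w$, which is empty if $w$ is already a run. So one query decides whether a word is a run.

A call $\mathrm{Enabled}(w)$ returns the transitions $t$ enabled after $w$, each with a completion of $wt$. As in [6], it is charged one query per transition returned, and so at most $d$. (To charge for the rejected transitions as well, read $n$ for $d$ below.) The time analysis of [6] treats all sequences as having length $\mathcal{O}((k+1)^n)$. For now we assume this of the Teacher's completions; Section 3.5 removes the assumption.

### 3.1. Markings and Residues

Let $q\ge2$. Two words $u,v$ are *congruent modulo $q$* if $|u|_t\equiv|v|_t \pmod q$ for every $t\in T$. There are $q^n$ congruence classes.

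**Lemma 3.1.** Let $u,v$ be congruent modulo $q$, and let $p$ be a place with $0\le p(u),p(v)<q$. Then $p(u)=p(v)$.

**Proof:**
By (1), $p(u)-p(v)$ is a multiple of $q$, and its absolute value is less than $q$. □

### 3.2. Exploring the Residue Classes

The Learner searches through $\mathcal{L}(N)$, extending at most one word from each class.

**Algorithm 1:** Exploration modulo $q$

> $S\leftarrow\{\varepsilon\}$; $E\leftarrow\{\varepsilon\}$
>
> **for each** $s\in S$, including words added along the way, **and each** $t\in\mathrm{Enabled}(s)$ **do**
>
> - add $st$ to $E$ and store its completion $c_{st}$
> - **if** no word of $S$ is congruent to $st$ modulo $q$ **then** add $st$ to $S$

The words of $S$ are pairwise incongruent, so the search stops with $|S|\le q^n$. At that point $S$ is prefix-closed, $S\subseteq E\subseteq\mathcal{L}(N)$, and every $x\in E$ is congruent to exactly one word $\overline{x}\in S$.

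Let $A$ be the deterministic automaton with states $S$, all of them accepting, initial state $\varepsilon$, and an edge $s\xrightarrow{t}\overline{st}$ whenever $st\in E$. We say that a net $M$ *fits* if

- **(F1)** $st\in\mathcal{L}(M)\iff st\in E$, for all $s\in S$ and $t\in T$; and
- **(F2)** $M(x)=M(\overline{x})$, for all $x\in E$.

**Lemma 3.2.** If $M$ fits, then $\mathcal{L}(M)=\mathcal{L}(A)$, and $M(w)=M(s)$ whenever $w$ leads in $A$ from $\varepsilon$ to $s$.

**Proof:**
We use induction on the length of words. Both languages are prefix-closed, and both claims hold for $\varepsilon$. Suppose that $w\in\mathcal{L}(M)$ leads to $s$ and that $M(w)=M(s)$. By (F1) we have $S\subseteq\mathcal{L}(M)$, and so for every $t$

$$wt\in\mathcal{L}(M)\iff st\in\mathcal{L}(M)\iff st\in E\iff wt\in\mathcal{L}(A).$$

When these hold, $wt$ leads to $\overline{st}$, and $M(wt)=M(st)=M(\overline{st})$ by (F2). □

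### 3.3. Constructing the Net

Call a place a *candidate* if its $2n+1$ numbers lie in $\{0,\dots,q\}$. The Learner tries every candidate on the words of $E$ and forms the net

$$N_q=\{\,p \text{ a candidate} \;:\; p \text{ allows } x \text{ and } p(x)<q, \text{ for every } x\in E\,\}.$$

**Proposition 3.1.** For every $q$, the net $N$ satisfies (F1) and the net $N_q$ satisfies (F2). For $q=k+1$, both nets fit.

**Proof:**
$N$ satisfies (F1) by the construction of $E$, and $N_q$ satisfies (F2) by Lemma 3.1.

Let $q=k+1$. Every place of $N$ is a candidate, allows the words of $E$, and holds at most $k$ tokens after each of them. So $N\subseteq N_q$. Therefore $N$ inherits (F2) from $N_q$. Moreover $E\subseteq\mathcal{L}(N_q)\subseteq\mathcal{L}(N)$, so $N_q$ inherits (F1) from $N$. □

By Lemma 3.2, $\mathcal{L}(N_{k+1})=\mathcal{L}(N)$. A Learner who knows $k$ is thus finished after $d(k+1)^n$ queries, having used neither completions nor reversibility.

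### 3.4. Learning without Knowing the Bound

If $k$ is unknown, the Learner tries $q=2,3,\dots$ until both nets fit. She can check (F1) for $N_q$ on her own. To check (F2) for $N$ she uses the following test, due to [6].

**Lemma 3.3.** Let $x,s\in\mathcal{L}(N)$, and let $c$ be a completion of $x$. Then $N(s)=N(x)$ iff $sc$ is a run.

**Proof:**
If $N(s)=N(x)$, then $c$ can also be fired after $s$ and leads to $m_f$. If $sc$ is a run, then (1) gives $N(s)-N(x)=N(sc)-N(xc)=m_f-m_f=0$. □

**Algorithm 2:** Learning the net

> **for** $q=2,3,\dots$ **do**
>
> - run Algorithm 1 and compute $N_q$
> - **if** $N_q$ satisfies (F1) and $\overline{x}\,c_x$ is a run for every $x\in E\setminus S$ **then return** $N_q$

**Theorem 3.1. (Learning by Residues)**
Let $N$ be $k$-bounded and reversible, with $n$ transitions and enabling degree $d$. Given only $T$, Algorithm 2 returns a $k$-bounded net $N'$ with $\mathcal{L}(N')=\mathcal{L}(N)$. It asks at most

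$$2dk(k+1)^n\;\le\;2d(k+1)^{2n}$$

queries. The Learner's running time is $(k+1)^{\mathcal{O}(n)}$, which is polynomial in $k$ for fixed $n$ and single exponential in $n$.

**Proof:**
By Lemma 3.3 and the first part of Proposition 3.1, the test in round $q$ succeeds exactly when $N$ and $N_q$ both fit. By the second part, the algorithm stops at some $q\le k+1$. Lemma 3.2 then gives $\mathcal{L}(N_q)=\mathcal{L}(A)=\mathcal{L}(N)$. It also shows that every reachable marking of $N_q$ equals $N_q(s)$ for some $s\in S$, and so has entries at most $q-1\le k$.

In round $q$ the exploration costs at most $dq^n$ queries, and the test at most $|E\setminus S|\le dq^n$. There are at most $k$ rounds, which gives the query bound.

Round $q$ handles $(q+1)^{2n+1}$ candidates and at most $1+nq^n$ words of $E$, with their completions. Since $S$ is prefix-closed, the words of $E$ have length at most $q^n$. The Learner only compares transition counts, plays words on candidates, and writes queries. Over all rounds this takes time $(k+1)^{\mathcal{O}(n)}$. □

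For an example, let $N$ be an initially empty buffer of capacity two, where $a$ inserts an item, $b$ removes one, and runs end with the buffer empty. For $q=2$ the search identifies $aa$ with $\varepsilon$. The Teacher completes $aa$ by $bb$, say. Since $bb$ is not a run, the round fails. For $q=3$ the automaton has nine states, three for each marking of $N$, and the round succeeds. The Learner never needs to find out which of these states represent the same marking.

### 3.5. Alternatives to Algorithm 2

**Ignoring long completions** The Learner can discard the Teacher's completions and record only which words of $E$ are runs; one extra query settles this for $\varepsilon$. To test $x\in E\setminus S$, she takes a shortest word $c$ that leads in $A$ from $\overline{x}$ to a state that is a run, and asks whether $xc$ and $\overline{x}c$ are runs. The round fails if there is no such $c$ or if either word is not a run.

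If both are runs, then $N(x)=N(\overline{x})$ by Lemma 3.3. Conversely, suppose that $N$ fits. Both $x$ and $\overline{x}$ lead in $A$ to the state $\overline{x}$. So, by reversibility and Lemma 3.2, $c$ exists and both words are runs. Since $|c|<q^n$, the time bound now holds however long the completions are, with at most $3dk(k+1)^n+1$ queries.

**The algorithm WNL** The lemmas also give the statement of [6] for the original algorithm. WNL performs the search of Algorithm 1 with "congruent" replaced by "reaching the same marking of $N$". It decides this by the test of Lemma 3.3 against each word of $S$.

The words of $S$ then reach distinct markings. By Lemma 3.1 they are pairwise incongruent modulo $k+1$, so $|S|\le(k+1)^n$. The search therefore takes at most $d|S|(1+|S|)=\mathcal{O}(d(k+1)^{2n})$ queries and time $(k+1)^{\mathcal{O}(n)}$. With $\overline{x}$ denoting the word of $S$ that reaches $N(x)$, the net $N$ fits by construction. Lemma 3.2, whose proof does not use congruence, shows that $s\mapsto N(s)$ is an isomorphism from $A$ onto the reachability graph of $N$.

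By definition, WNL ends by calling the procedure of [2, 4]. Given a graph isomorphic to the reachability graph of a bounded net, that procedure returns such a net in polynomial time. So the output is bounded and has language $\mathcal{L}(N)$. We cite the procedure only because it is a subroutine of WNL; Theorem 3.1 does not depend on it.

## 4. Conclusion

The learnability of bounded reversible nets follows from a congruence, an induction on words, and the inclusion $N\subseteq N_{k+1}$. The argument also gives slightly more than the original theorem. The learned net has the same bound as the target, which WNL does not guarantee. For safe nets ($k=1$) the number of queries falls from $\mathcal{O}(d\,4^n)$ to $\mathcal{O}(d\,2^n)$, within a factor $\mathcal{O}(n)$ of the $\Omega(2^n)$ lower bound of [6, Section 3.5].

These are worst-case statements. On a net with a small number $r$ of reachable markings, the $\mathcal{O}(dr^2)$ queries of WNL can be far fewer than ours, and $N_q$ usually has many redundant places. We have not evaluated Algorithm 2 experimentally.
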